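\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\us}{u^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Near-Optimal Last-Iterate Convergence for Multi-Objective Safe LLM Alignment via Multi-Anchor Primal--Dual}
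\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe reinforcement learning from human feedback (RLHF) maximizes a KL-regularized reward under $m$ expected reward constraints. Li, Ju and Shroff stated a linear last-iterate rate for an optimistic primal--dual method on this problem. We show that their rate fails on a two-action example, and we propose a multi-anchor primal--dual method with two guarantees in the distributional policy space. Let $B$ bound the reward scale times the multiplier scale, divided by the KL coefficient. With one reward covariance matrix per epoch, the bound on the KL error of the last iterate halves every $O(B^{2/3}\log^4B)$ policy evaluations. For bounded multipliers this is, up to logarithms, the $2/3$ power of the halving time claimed before. With no covariance information, the method reaches KL error $\varepsilon$ in $\widetilde O((B^2/\varepsilon)^{1/3})$ evaluations, against $O((B^2/\varepsilon)^{1/2})$ for Nesterov acceleration. Neither bound involves the conditioning of the constraints or the number of responses. A lower bound shows that the deterministic evaluation complexity is $\min\{m,(B^2/\varepsilon)^{1/3}\}$ up to logarithmic factors.
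\end{abstract}

\section{Introduction}

A large language model (LLM) is expected to be helpful while meeting several safety requirements at once. Constrained RLHF expresses these requirements as lower bounds on expected rewards and handles them with Lagrange multipliers \citep{dai,huang,zhang}. Since training delivers one model, a guarantee should hold for the last policy rather than for a random mixture of past policies.

\citet{li} study an optimistic primal--dual (OPD) method for this problem. Their main theorem (Theorem~3.4) states a bound on the last-iterate error that halves every $O(1+\sqrt m R_{\max}/\beta)$ iterations, where $R_{\max}$ bounds the rewards and $\beta$ is the KL coefficient. Such a rate is attractive because it is unaffected by nearly redundant or nearly constant safety rewards. As Section~\ref{sec:method} shows, however, the theorem is false, and OPD can need $\Omega(1/\varepsilon)$ iterations to reach KL error $\varepsilon$.

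Each valid alternative has a cost. Accelerated gradient descent on the dual is sublinear, cutting planes pay linearly for the number of constraints, and accelerated Newton methods need a new reward covariance matrix at every step. This leaves a question:
\textit{How fast can the last iterate converge in constrained RLHF when nothing is assumed about the conditioning of the constraints?}

We address it with a multi-anchor primal--dual (MPD) method. The primal update is a KL-proximal step toward anchor policies that are refreshed at dyadic time scales, a device due to \citet{kosa}. The dual update uses a preconditioner learned from the observed expected rewards. The main new ingredient is a rule for learning this preconditioner whose total number of errors is controlled by the \emph{squared} Hellinger movement of the anchors.

Our contributions have three parts, summarized in Table~\ref{tab}. First, we prove a linear last-iterate rate whose dependence on $\sqrt mR_{\max}/\beta$ is better than the one claimed for OPD. It uses logarithmically many covariance matrices, where accelerated Newton methods use polynomially many. Second, without covariance matrices, we improve the dimension-free rate from $O(t^{-2})$ to $\widetilde O(t^{-3})$. Third, we prove that $t^{-3}$ is optimal for deterministic methods.

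\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\hline
Method & Policy evaluations & Covariances\\
\hline
OPD \citep{li}, worst case (Section~\ref{sec:method}) & $\Omega(1/\varepsilon)$ & $0$\\
Accelerated dual descent \citep{nesterov} & $O((B^2/\varepsilon)^{1/2})$ & $0$\\
Cutting planes \citep{ny} & $O(m\log(B/\varepsilon))$ & $0$\\
Accelerated Newton \citep{carmon,doikov} & $\widetilde O(B^{2/3})$ & $\widetilde O(B^{2/3})$\\
\hline
Whitened MPD, Theorem~\ref{thm:main}(a) & $O(B^{2/3}\log^4\!B\,\log(B/\varepsilon))$ & $O(\log(B/\varepsilon))$\\
Plain MPD, Theorem~\ref{thm:main}(b) & $\widetilde O((B^2/\varepsilon)^{1/3})$ & $0$\\
Lower bound, Theorem~\ref{thm:lower} & $\Omega(\min\{m,(B^2/\varepsilon)^{1/3}\})$ & $0$\\
\hline
\end{tabular}
\caption{Cost of reaching KL error $\varepsilon$. The scale $B$ is defined in Assumption~\ref{as:dual}, and $\widetilde O$ hides powers of $\log(B/\varepsilon)$. Rows two to four apply general methods to the dual problem.}
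\label{tab}
\end{table}

\section{Preliminaries on Constrained RLHF}

\subsection{Constrained RLHF Problem}

Let $\mathcal X$ and $\mathcal Y$ be finite sets of prompts and responses, let $\mathcal D$ be the prompt distribution, and let $\piref$ be the reference policy. We write $\E_\pi$ for the expectation over $x\sim\mathcal D$ and $y\sim\pi(\cdot|x)$, and $\KL(\pi\|\pi')$ for $\E_{x\sim\mathcal D}\KL(\pi(\cdot|x)\|\pi'(\cdot|x))$. Let $R_0$ be the weighted sum of the objectives to be maximized. Let $R_1,\dots,R_m$ be the constrained rewards, with their thresholds subtracted. The problem is
\begin{equation}\label{eq:problem}
\max_\pi\ V(\pi):=\E_\pi[R_0]-\beta\,\KL(\pi\|\piref)\qquad\text{s.t.}\quad \E_\pi[R_j]\ge0,\quad j=1,\dots,m.
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean norm, $\|s\|_X^2=s^\top Xs$, and the constants in $O(\cdot)$ are absolute.

\subsection{Lagrangian Method}

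The Lagrangian is $\mathcal L(\pi,\lambda)=V(\pi)+\sum_j\lambda_j\E_\pi[R_j]$. Let $G$ be a bound on the norm of the reward vector and put $a=(R_0,\dots,R_m)/G$. For $u\in\R^{m+1}$ define
\[
\pi_u(y|x)\propto\piref(y|x)e^{\ip{u}{a(x,y)}},\qquad
f(u)=\E_{x\sim\mathcal D}\log\sum_y\piref(y|x)e^{\ip{u}{a(x,y)}}.
\]
For $u=(G/\beta)(1,\lambda)$, the policy $\pi_u$ maximizes $\mathcal L(\cdot,\lambda)$ and the maximum is $\beta f(u)$. Direct calculation gives
\begin{gather}
\nabla f(u)=\E_{\pi_u}[a],\qquad \Sigma(u):=\nabla^2f(u)=\E_{x\sim\mathcal D}\operatorname{Cov}_{y\sim\pi_u(\cdot|x)}[a(x,y)],\notag\\
K(u,v):=\KL(\pi_u\|\pi_v)=f(v)-f(u)-\ip{\nabla f(u)}{v-u}=\int_0^1t\,\|u-v\|^2_{\Sigma(v+t(u-v))}\,dt.\label{eq:K}
\end{gather}
In particular, $K$ is convex in its second argument.

\subsection{A Common Measure of Cost}

A KL-proximal step on the Lagrangian preserves the family $\{\pi_u\}$, which contains $\piref=\pi_0$. Thus, in distribution space, the one-shot, multi-shot and optimistic methods discussed by \citet{li} all move within this family.

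A \emph{policy evaluation} at $u$ returns the expected rewards of $\pi_u$ and $\KL(\pi_u\|\piref)$. Because $f(u)=\ip{u}{\nabla f(u)}-\KL(\pi_u\|\piref)$, this is the same as returning $(f(u),\nabla f(u))$. A \emph{covariance evaluation} returns $\Sigma(u)$. We count these operations, which involve the language model, and we assume that they are exact. We do not count computations on vectors and matrices of dimension $m+1$.

\section{Multi-Anchor Primal--Dual Method}\label{sec:method}

We first show that the guarantee stated for OPD does not hold.

\paragraph{Example: Failure of the Stated Linear Rate of OPD}
Fix an integer $T\ge1$ and let $\delta=T^{-1/2}$. Take one prompt, responses $y=\pm1$, a uniform reference policy, $R_0(y)=-\delta y$, $R_1(y)=\delta y$, and $\beta=R_{\max}=1$. The rewards are bounded, $\piref$ has full support, and Slater's condition holds. The dual function is $\log\cosh(\delta(\lambda-1))$, so $\lambda^\star=1$ and $\pi^\star$ is uniform.

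Write a policy as $\pi(y)\propto e^{\ell y}$. With the prescribed parameters $\eta_\theta=\eta_\lambda=3$, the OPD updates are
\begin{align*}
\ell_t&=\tfrac34\hat\ell_t+\tfrac\delta4(\lambda_{t-1}-1),&
\lambda_t&=[\hat\lambda_t-\tfrac\delta6\tanh\ell_{t-1}]_+,\\
\hat\ell_{t+1}&=\tfrac34\hat\ell_t+\tfrac\delta4(\lambda_t-1),&
\hat\lambda_{t+1}&=[\hat\lambda_t-\tfrac\delta6\tanh\ell_t]_+.
\end{align*}
Start all variables at zero. By induction, for $t\le T$ the logits lie in $[-\delta,0]$, $\hat\lambda_t\le t\delta^2/6$, and $\lambda_t\le(t+1)\delta^2/6\le1/3$. Hence $\hat\ell_T\le-\delta/6$. Since $\log\cosh s\ge\min\{s^2,1\}/3$,
\[
\KL(\pi^\star\|\hat\pi_T)=\log\cosh\hat\ell_T\ge\frac1{108\,T},\qquad|\hat\lambda_T-\lambda^\star|\ge\frac56.
\]
Theorem~3.4 of \citet{li} bounds both the KL error and the squared dual error by an absolute constant times $(50/63)^T$. This is a contradiction for large $T$. The error lies in their Lemma~B.4, whose proof multiplies an inequality by a factor that is negative for the parameters used later.

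\subsection{MPD in Distribution Space}

\begin{assumption}[Bounded rewards]\label{as:bounded}
For all $(x,y)$ we have $\|(R_0,\dots,R_m)(x,y)\|\le G$, that is, $\|a(x,y)\|\le1$.
\end{assumption}

\begin{assumption}[A bounded multiplier]\label{as:dual}
The dual function has a minimizer $\lambda^\star$ over $\lambda\ge0$. We know a number $B\ge2$ such that $\us:=(G/\beta)(1,\lambda^\star)$ satisfies $\|\us\|\le B$.
\end{assumption}

The optimality conditions for $\lambda^\star$ show that $\pi^\star=\pi_{\us}$ solves \eqref{eq:problem}. The multiplier need not be unique. The hypotheses of \citet{li} are $|R_j|\le R_{\max}$, a Slater margin $\xi$, and $\piref\ge p_{\min}$. They imply ours, with $G=\sqrt{m+1}R_{\max}$ and the usual bound $\|\lambda^\star\|_1\le(2R_{\max}+\beta\log(1/p_{\min}))/\xi$. The point $\us$ minimizes $f$ over the set of scaled multipliers
\[
\Z_0=\{z=(G/\beta)(1,\lambda):\ \lambda\ge0,\ \|z\|\le B\}.
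\]

MPD runs in epochs, each of which halves a bound $\epsilon$ on the KL error. An epoch receives a multiplier set $\Z$, a starting point $\bar u$, the bound $\epsilon$, a diameter bound $D$, a curvature bound $M$, and an initial covariance estimate $S$. Let $N$ be the least power of two with $N\ge2(D^2M/\epsilon)^{1/3}$, and set
\begin{equation}\label{eq:param}
J=1+\log_2N,\quad\eta=\frac N{8J},\quad\tau=\frac{N^2\epsilon}{32JD^2},\quad L=49JM,\quad r=\frac1{200},\quad C_0=10^5.
\end{equation}

\paragraph{Primal update}
An epoch has $N$ rounds. For each level $j=0,\dots,J-1$, partition the rounds into consecutive \emph{blocks} of length $2^j$. Level $j$ has an anchor $w_j$, which stays fixed during each of its blocks. Put
\[
\eta_j=2^{-j}\eta,\qquad\alpha=\Big(1+\sum_j\eta_j\Big)^{-1},\qquad P(z)=\alpha\Big(z+\sum_j\eta_jw_j\Big).
\]
For $z=(G/\beta)(1,\lambda)$, the map $P$ is the proximal step
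\begin{equation}\label{eq:primal}
\pi_{P(z)}=\arg\max_\pi\ \mathcal L(\pi,\lambda)-\beta\sum_j\eta_j\KL(\pi\|\pi_{w_j}).
\end{equation}

\paragraph{Dual update}
The multiplier takes approximate proximal steps, which Algorithm~\ref{alg:correct} computes. For every regularization level $\kappa\in\mathcal T=\{\tau,2\tau,4\tau,\dots\}$ we keep a preconditioner $W_\kappa$. Only finitely many of them are ever changed. They are changed through the operations
\[
\Psi(W,s)=W-(1-e^{-1/10})\frac{Wss^\top W}{s^\top Ws},\qquad
X\#_tY=X^{1/2}(X^{-1/2}YX^{-1/2})^tX^{1/2}.
\]
We write $i\in I$ when step $i$ takes place during block $I$.

\begin{algorithm}[ht]
\caption{$\textsc{Epoch}(\Z,\bar u,\epsilon,D,M,S)$}\label{alg:epoch}
\begin{algorithmic}[1]
\STATE Set $w_j\gets\bar u$ for all $j$, $W_\kappa\gets S+\kappa\Id$ for all $\kappa\in\mathcal T$, and $i\gets0$. Choose any $\hat z\in\Z$.
\FOR{each of the $N$ rounds}
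\STATE $\sigma\gets1$
\WHILE{$\sigma>0$}
\STATE Prediction: $i\gets i+1$, \ $b_i\gets P(\hat z)$, \ $\kappa_i\gets\min\{\kappa\in\mathcal T:\kappa\ge C_0K(b_i,w_0)\}$
\STATE Correction: $(u_i,\nu_i)\gets\textsc{Correct}\big(b_i,\kappa_i,\kappa_i\epsilon/(8\tau Di^2)\big)$, \ $z_i\gets P^{-1}(u_i)$
\STATE Weights: $\theta_i\gets\min\{\sigma,\tau/(\kappa_i+\nu_i)\}$, \ $\chi_i\gets\theta_i(\kappa_i+\nu_i)/\tau$, \ $\sigma\gets\sigma-\theta_i$
\STATE Dual update: $\hat z\gets\hat z+\chi_i(z_i-\hat z)$
\ENDWHILE
\FOR{each block $I$ that ends with this round, in increasing order of its level $j$}
\STATE Anchor update: $w_j\gets2^{-j}\sum_{l\in I}\theta_lu_l$
\STATE Pull-back: $W_\kappa\gets W_\kappa^I\,\#_{1-1/J}\,W_\kappa$ for all $\kappa$, where $W_\kappa^I$ is the value of $W_\kappa$ when $I$ began
\ENDFOR
\ENDFOR
\STATE \textbf{Return} $w_{J-1}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
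\caption{$\textsc{Correct}(b,\kappa,\delta)$, which modifies $W=W_\kappa$ in place}\label{alg:correct}
\begin{algorithmic}[1]
\STATE Let $\phi(v)=f(v)+\frac\kappa2\|v-b\|^2$ and set $v\gets b$.
\LOOP
\STATE $v^+\gets\arg\min\big\{\ip{\nabla\phi(v)}{v'}+\frac12\|v'-v\|_W^2:\ v'\in P(\Z),\ \frac12\|v'-b\|^2\le\frac12r^2\big\}$
\STATE Let $\nu\ge0$ be a Lagrange multiplier of the ball constraint.
\STATE $s\gets v^+-v$, \ $q\gets\nabla\phi(v^+)-\nabla\phi(v)$, \ $p\gets q-Ws$
\STATE \textbf{if} $\|p\|\le\delta$ \textbf{then return} $(v^+,\nu)$
\IF{$\|p\|_{W^{-1}}>\frac12\|s\|_W$ (a \emph{miss})}
\STATE $W\gets\Psi(W,s)$ if $\|s\|_W\ge\|q\|_{W^{-1}}$, and $W\gets\Psi(W^{-1},q)^{-1}$ otherwise
\STATE Clip the eigenvalues of $W$ to $[\kappa,\kappa+L]$.
\ENDIF
\STATE $v\gets v^+$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\paragraph{The two variants}
Start from $\bar u_0=0$, the reference policy, and let $\epsilon_k=2^{1-k}B$.
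\begin{itemize}
\item \emph{Plain MPD} sets $\bar u_{k+1}=\textsc{Epoch}(\Z_0,\bar u_k,\epsilon_k,2B,\max\{1,\epsilon_k\},0)$.
\item \emph{Whitened MPD} evaluates $\Sigma(\bar u_k)$ and forms $Q=\Id+\Sigma(\bar u_k)/\epsilon_k$. It runs the epoch from $\bar u_k$ in the coordinates $u'=Q^{1/2}u$, $a'=Q^{-1/2}a$, and maps the output back. The multiplier set is the image of $\{z\in\Z_0:\|z-\bar u_k\|_Q\le4B\}$. The other inputs are $\epsilon=M=\epsilon_k$, $D=8B$ and $S=Q^{-1/2}\Sigma(\bar u_k)Q^{-1/2}$.
\end{itemize}
The \emph{last iterate} $\hat\pi_t=\pi_{\hat u_t}$ is the policy of the level-$0$ anchor after $t$ policy evaluations in total. It is updated in every round. It is a single policy, because the anchor update averages logits and not distributions.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:bounded} and~\ref{as:dual}, the following hold with an absolute constant $C$.
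\begin{enumerate}
\item[(a)] For every $t\ge0$, whitened MPD satisfies
\[
\KL(\pi^\star\|\hat\pi_t)\le CB\log B\cdot\rho^{\,t},\qquad\rho=\exp\Big(-\frac1{CB^{2/3}\log^4B}\Big).
\]
It reaches error $\varepsilon\in(0,1]$ after $O(\log(B/\varepsilon))$ covariance evaluations.
\item[(b)] For every $\varepsilon\in(0,1]$, plain MPD satisfies
\[
\KL(\pi^\star\|\hat\pi_t)\le\varepsilon\qquad\text{for all }\ t\ge C\,(B^2/\varepsilon)^{1/3}\log^5(B/\varepsilon).
\]
\end{enumerate}
In both cases, $\KL(\pi^\star\|\hat\pi_t)\le\varepsilon$ implies
\begin{equation}\label{eq:conseq}
\min_{j\ge1}\E_{\hat\pi_t}[R_j]\ge-G\sqrt{2\varepsilon},\qquad
|V(\hat\pi_t)-V(\pi^\star)|\le4\beta B\sqrt\varepsilon,\qquad
\|\hat u_t-\us\|^2_{\Sigma(\us)}\le14B^2\varepsilon.
\end{equation}
\end{theorem}

If $\|\lambda^\star\|=O(1)$, we may take $B=O(1+\sqrt mR_{\max}/\beta)$. The halving time in part (a) is then the $2/3$ power of the one claimed for OPD, up to logarithms. In general our rate depends on $\|\lambda^\star\|$, whereas the claimed one did not. The last bound in \eqref{eq:conseq} gives Euclidean convergence of the multipliers whenever $\Sigma(\us)$ is nonsingular. The proof is in Appendix~\ref{app:main}.

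\begin{remark}[Relationship to natural policy gradient]
The update \eqref{eq:primal} is an ordinary KL-proximal step with weight $\beta\sum_j\eta_j$, centered at the policy whose logits are the $\eta_j$-weighted average of the anchors. Under tabular softmax parameterization it is therefore one natural policy gradient step from that policy, as for OPD \citep[Section~3.2]{li}.
\end{remark}

\subsection{Optimality of the Rate}

Consider a deterministic method that knows $m,\beta,G,B$, learns about the instance only through policy evaluations at points of $\R^{m+1}$, and outputs some $\pi_u$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $T\ge1$, $B\ge2$ and $m\ge6(T+1)$. For every such method that makes $T$ evaluations, there is an instance on which
\[
\KL(\pi^\star\|\pi_u)\ge c\min\{1,B^2/T^3\}.
\]
The instance has $\beta=G=1$, two responses and a uniform reference policy. It satisfies Assumptions~\ref{as:bounded} and~\ref{as:dual} and Slater's condition.
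\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $B=2$ and $m=6(T+1)$, the rate claimed for OPD would give error $e^{-\Omega(\sqrt T)}$. So no deterministic method attains that rate from policy evaluations alone, and Theorem~\ref{thm:main}(a) would be false without some additional information such as the covariances.

\begin{corollary}
For $m\ge12$, $B\ge2$ and $\varepsilon$ below an absolute constant, the worst-case number of policy evaluations that a deterministic method needs for KL error $\varepsilon$ is $\min\{m,(B^2/\varepsilon)^{1/3}\}$, up to a factor $O(\log^5(B/\varepsilon))$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, use the better of plain MPD and the center-of-gravity method \citep{ny}. On a convex body of dimension $m$, the latter minimizes a convex function of range at most $2B$ to accuracy $\varepsilon$ with $O(m\log(B/\varepsilon))$ first-order queries. This suffices because $K(\us,u)\le f(u)-f(\us)$ for $u\in\Z_0$.
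\end{proof}

\section{Conclusion}

MPD converges linearly in the last iterate with one covariance matrix per epoch, and at the near-optimal dimension-free rate $\widetilde O(t^{-3})$ with none. These results concern exact evaluations in distribution space. They do not cover sampling noise or general neural parameterizations. MPD has an inner correction loop, all of whose evaluations are counted, and its constants are large. When $m$ is small, cutting planes remain preferable. We do not know whether the exponent $2/3$ in Theorem~\ref{thm:main}(a) is optimal when covariances are available.

\appendix

\section{Related Works}

\paragraph{Constrained Alignment and Constrained MDPs}
\citet{dai} train with simultaneous primal and dual updates. \citet{huang} minimize the closed-form dual function, and \citet{zhang} alternate dual steps with policy optimization. For entropy-regularized constrained MDPs, \citet{ying} apply accelerated descent to the dual and \citet{gladin} apply cutting planes. \citet{ding} and \citet{lu} give last-iterate guarantees for primal--dual methods, with rates that are sublinear or that depend on further constants of the instance. These four papers treat multi-step MDPs, which we do not.

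\paragraph{Quasi-Self-Concordant Minimization}
The function $f$ is quasi-self-concordant in the sense of \citet{bach}, and parts (i) and (iv) of Lemma~\ref{lem:cov} are standard for such functions. The exponent $2/3$ for this class, and the use of small balls on which the Hessian is stable, come from \citet{carmon}; see also \citet{doikov}. Those methods solve linear systems in a Hessian that changes at every step. \citet{kosb} combine ball acceleration with approximate linear system solves for binary classification.

\paragraph{Matrix Games and Learned Preconditioners}
The closest work in technique is \citet{kosa}. They solve unregularized matrix games to gap $\varepsilon$ with $\widetilde O(\varepsilon^{-2/3})$ matrix--vector products, matching a lower bound of \citet{ks}. We take two ideas from them: the dyadic anchors, and the principle that each query either makes progress or improves a model. Their method observes the payoff of every action and maintains an additive model of the payoff matrix. Ours observes only $(f,\nabla f)$, maintains a multiplicative model of the covariance, and solves the regularized problem to arbitrary KL accuracy.

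For quadratics with bounded Hessian trace, rates beyond Nesterov's are known \citep{liu}. Online learning of a preconditioner inside an accelerated proximal method appears in \citet{jiang}, with dimension-dependent gains. The map $\Psi$ is a space dilation \citep{shor}, and the pull-back is a nested, geodesic analogue of the interpolation step of \citet{nichol}. Our lower bound adapts the chain function and resisting oracle of \citet{ny} and \citet{nesterov}.

\section{Useful Lemmas}

For positive definite $X,Y$, let $d(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F$. Note that $d(X,Y)\le\delta$ implies $e^{-\delta}X\preceq Y\preceq e^\delta X$. With this metric the positive definite matrices form a Hadamard space with geodesics $t\mapsto X\#_tY$. The following facts are standard; see \citet[Chapters~4 and~6]{bhatia} and \citet[Chapters~1 and~2]{bacak}.

\begin{lemma}[Geometry of positive definite matrices]\label{lem:geo}
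Congruences and inversion are isometries of $d$. For $t\in[0,1]$ we have $X\#_tY\preceq(1-t)X+tY$ and $(X\#_tY)^{-1}=X^{-1}\#_tY^{-1}$. Also $d(X,Y)\ge\|\log X-\log Y\|_F$, and
\begin{gather}
d^2(X\#_tY,U)\le(1-t)d^2(X,U)+t\,d^2(Y,U)-t(1-t)d^2(X,Y),\label{eq:H1}\\
d^2(X,U)-d^2(Y,U)\le d^2(X,U')-d^2(Y,U')+2d(X,Y)d(U,U').\label{eq:H2}
\end{gather}
If $X'$ is the point nearest to $X$ in a closed, geodesically convex set that contains $U$, then
\begin{equation}\label{eq:H3}
d^2(X',U)\le d^2(X,U)-d^2(X,X').
\end{equation}
\end{lemma}

Define the Hellinger distance by $h^2(u,v)=\E_{x\sim\mathcal D}\sum_y(\sqrt{\pi_u(y|x)}-\sqrt{\pi_v(y|x)})^2$. It is symmetric, obeys the triangle inequality, and satisfies $h^2(u,v)\le K(u,v)$.

\begin{lemma}[Stability of the covariance]\label{lem:cov}
If $\|a\|\le1$, then for all $u,v,s$ and $\kappa>0$:
\begin{enumerate}
\item[(i)] $\tr\Sigma(u)\le1$ and $\Sigma(u)\preceq e^{2\|u-v\|}\Sigma(v)$.
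\item[(ii)] $\|s\|_{\Sigma(u)}\le\|s\|_{\Sigma(v)}+2h(u,v)\|s\|$.
\item[(iii)] $d^2(\Sigma(u)+\kappa\Id,\Sigma(v)+\kappa\Id)\le32h^2(u,v)/\kappa$.
\item[(iv)] If $R\ge\max\{1,\|u-v\|\}$, then $\|u-v\|^2_{\Sigma(u)}$ and $\|u-v\|^2_{\Sigma(v)}$ are at most $7R^2K(u,v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A variance is the least mean squared deviation from a constant. Together with $\|a\|\le1$ and $\pi_u\le e^{2\|u-v\|}\pi_v$, this gives (i).

Let $\bar a(x)$ be the mean of $a(x,\cdot)$ under $\pi_v(\cdot|x)$, and let
\[
\Delta=\E_{x\sim\mathcal D}\sum_y(\sqrt{\pi_u}-\sqrt{\pi_v})^2(a-\bar a)(a-\bar a)^\top,\qquad\text{so that}\quad\tr\Delta\le4h^2(u,v).
\]
The same property of the variance and Minkowski's inequality give
\[
\|s\|_{\Sigma(u)}\le\big(\E_{\pi_u}\ip{s}{a-\bar a}^2\big)^{1/2}\le\|s\|_{\Sigma(v)}+\|s\|_\Delta,
\]
which proves (ii).

Put $X=\Sigma(u)+\kappa\Id$ and $Y=\Sigma(v)+\kappa\Id$. The last display implies $\|s\|_X\le\|s\|_Y+\|s\|_\Delta$. Choose a $Y$-orthonormal basis $(s_l)$ with $Xs_l=\mu_lYs_l$. If $\mu_l>1$, then $\log\mu_l\le2(\sqrt{\mu_l}-1)\le2\|s_l\|_\Delta$. Therefore
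\[
\sum_{\mu_l>1}\log^2\mu_l\le4\sum_l\|s_l\|_\Delta^2=4\tr(Y^{-1}\Delta)\le16h^2(u,v)/\kappa.
\]
Exchanging $u$ and $v$ bounds the sum over $\mu_l<1$ in the same way. This proves (iii).

For (iv), insert (i) into \eqref{eq:K} and use
\[
\int_0^1te^{-2R(1-t)}dt\ge\int_0^1te^{-2Rt}dt\ge R^{-2}\int_0^1te^{-2t}dt\ge\frac1{7R^2}.\qedhere
\]
\end{proof}

\begin{lemma}[A miss improves the preconditioner]\label{lem:miss}
Suppose that $\kappa\Id\preceq U\preceq(\kappa+L)\Id$, and that $e^{-1/30}U\preceq\nabla^2\phi(v)\preceq e^{1/30}U$ whenever $\|v-b\|\le r$. Then every miss in Algorithm~\ref{alg:correct} decreases $d^2(W,U)$ by at least $1/100$.
\end{lemma}

\begin{proof}
We have $q=Hs$, where $H$ is the average of $\nabla^2\phi$ over $[v,v^+]$. Expanding the inequality $\|q-Ws\|^2_{W^{-1}}>\frac14\|s\|_W^2$ gives
\[
\tfrac78\max\{\|s\|_W^2,\|q\|^2_{W^{-1}}\}>\ip qs=\|s\|_H^2=\|q\|_{H^{-1}}^2.
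\]
Suppose that $\|s\|_W\ge\|q\|_{W^{-1}}$. Since $\frac78e^{1/30}<e^{-1/10}$, the matrix $U$ lies in
\[
\{X\succ0:\ s^\top Xs\le e^{-1/10}s^\top Ws\}.
\]
This set is closed and geodesically convex by Lemma~\ref{lem:geo}. For each $X$ in it, $W^{-1/2}XW^{-1/2}$ has an eigenvalue at most $e^{-1/10}$, so $d(W,X)\ge1/10$. The matrix $\Psi(W,s)$ belongs to the set and attains this distance. Thus \eqref{eq:H3} gives the stated decrease. In the other case, apply the same argument to $W^{-1}$, $U^{-1}$ and $q$.

The set $\{X:\kappa\Id\preceq X\preceq(\kappa+L)\Id\}$ is also closed and geodesically convex. If $W'$ is obtained from $W$ by clipping, then every $X$ in this set satisfies
\[
d(W,X)\ge\|\log W-\log X\|_F\ge\|\log W-\log W'\|_F=d(W,W').
\]
By \eqref{eq:H3}, clipping does not increase the distance to $U$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Both parts follow from a guarantee for one epoch.

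\begin{proposition}\label{prop:epoch}
Let $\|a\|\le1$, and let $\us$ minimize $f$ over a compact convex set $\Z$. Suppose that $\Z\cup\{\bar u\}$ has diameter at most $D$, where $D\ge1$, and that
\begin{gather*}
K(\us,\bar u)\le\epsilon\le M,\qquad0\preceq S\preceq M\Id,\qquad\Sigma(\bar u)\preceq M\Id,\\
d^2(S+\kappa\Id,\Sigma(\bar u)+\kappa\Id)\le M/\kappa\quad\text{for all }\kappa>0.
\end{gather*}
Then Algorithm~\ref{alg:epoch} makes $O(NJ^4)$ policy evaluations. Every anchor $w$ satisfies $K(\us,w)\le4J\epsilon$, and the output $\bar u^+$ satisfies $K(\us,\bar u^+)\le\epsilon/2$.
\end{proposition}

We begin with some bookkeeping. The weights $\theta_i$ of a round sum to one and $\chi_i\in(0,1]$. Hence all points of the epoch lie in the convex hull of $\Z\cup\{\bar u\}$. Clipping and geodesic convexity ensure that $\kappa\Id\preceq W_\kappa\preceq(\kappa+L)\Id$ at the start of every pass of Algorithm~\ref{alg:correct}. From $8D^2M/\epsilon\le N^3<64D^2M/\epsilon$ and \eqref{eq:param} we get
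\begin{equation}\label{eq:ratios}
\frac M{4JN}\le\tau\le M,\qquad D^2\le N^3,\qquad\frac M\epsilon\le N^3.
\end{equation}
Write $w_{j,i}$ for the level-$j$ anchor during step $i$, and $w_I$ for the level-$j$ anchor during a level-$j$ block $I$. Sections~\ref{sec:energy} and~\ref{sec:steps} apply to any initial sequence of completed steps, so they do not presuppose termination.

\subsection{Upper bound of the KL error}\label{sec:energy}

Consider step $i$, and drop the index from its variables. The multiplier $\nu$ exists because $b\in P(\Z)$ satisfies the ball constraint strictly. It vanishes unless $\|u-b\|=r$. In the last pass of \textsc{Correct} we have $\nabla\phi(v)+Ws=\nabla\phi(u)-p$, so the optimality condition of that pass is
\[
\ip{\nabla f(u)+(\kappa+\nu)(u-b)-p}{v'-u}\ge0\qquad\text{for all }v'\in P(\Z).
\]
Take $v'=P(\us)$. Then $v'-u=\alpha(\us-z)$, and also $u-b=\alpha(z-\hat z)$. Since $\theta(\kappa+\nu)=\chi\tau$ and $\theta\|p\|D\le\epsilon/(8i^2)$,
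\[
\theta\ip{\nabla f(u)}{z-\us}\le\frac{\chi\tau\alpha}2\big(\|\hat z-\us\|^2-\|z-\us\|^2-\|z-\hat z\|^2\big)+\frac\epsilon{8i^2}.
\]
Let $\hat z^+=(1-\chi)\hat z+\chi z$. Convexity of the squared norm and $\ip{\nabla f(\us)}{z-\us}\ge0$ give
\begin{equation}\label{eq:dualstep}
\theta\ip{\nabla f(u)-\nabla f(\us)}{z-\us}+\frac{\chi\tau}{2\alpha}\|u-b\|^2
\le\frac{\tau\alpha}2\big(\|\hat z-\us\|^2-\|\hat z^+-\us\|^2\big)+\frac\epsilon{8i^2}.
\end{equation}
By \eqref{eq:K}, $\ip{\nabla f(u)-\nabla f(\us)}{u-w}=K(\us,u)+K(u,w)-K(\us,w)$ for every $w$. Since $z=u+\sum_j\eta_j(u-w_j)$,
\begin{equation}\label{eq:primalstep}
\ip{\nabla f(u)-\nabla f(\us)}{z-\us}\ge K(\us,u)+\sum_j\eta_jK(u,w_j)+\sum_j\eta_j\big[K(\us,u)-K(\us,w_j)\big].
\end{equation}

For a completed level-$j$ block $I$, let $w_I^+$ be the anchor computed at its end. Convexity of $K(\us,\cdot)$ gives
\[
\sum_{i\in I}\theta_i\eta_j\big[K(\us,u_i)-K(\us,w_I)\big]\ge\eta\big[K(\us,w_I^+)-K(\us,w_I)\big].
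\]
For an unfinished block, the left side is at least $-\eta K(\us,w_I)$. So these terms telescope to at least $-\eta\epsilon$ on each level. Summing \eqref{eq:dualstep} and \eqref{eq:primalstep} over the steps, and using $\alpha\le1/\eta$, we obtain
\begin{equation}\label{eq:energy}
\sum_i\Big[\theta_iK(\us,u_i)+\theta_i\sum_j\eta_jK(u_i,w_{j,i})+\frac{\chi_i\tau\eta}2\|u_i-b_i\|^2\Big]
\le\eta J\epsilon+\frac{\tau D^2}{2\eta}+\frac\epsilon4\le\frac{N\epsilon}2.
\end{equation}
When the epoch ends, $\bar u^+=N^{-1}\sum_i\theta_iu_i$. Convexity then gives $K(\us,\bar u^+)\le\epsilon/2$.

If we stop the summation at the end of a block $I$, the term $\eta K(\us,w_I^+)$ may be kept on the left of \eqref{eq:energy}. Hence every anchor $w$ satisfies $K(\us,w)\le N\epsilon/(2\eta)=4J\epsilon$. It follows that $h(w,\bar u)\le3\sqrt{JM}$, and Lemma~\ref{lem:cov}(ii) gives
\begin{equation}\label{eq:L}
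\Sigma(w)\preceq(\sqrt M+6\sqrt{JM})^2\,\Id\preceq L\Id\qquad\text{for every anchor }w.
\end{equation}

\subsection{Upper bound of the number of steps}\label{sec:steps}

At most $N$ steps end a round. Any other step has $\chi_i=1$, $\theta_i<1$ and $b_{i+1}=u_i$. Write $w=w_{0,i}$.

Call such a step \emph{long} if $\|u_i-b_i\|=r$. A long step contributes at least $\tau\eta r^2/2$ to \eqref{eq:energy}. If the step is not long, then $\nu_i=0$ and $\theta_i=\tau/\kappa_i<1$. Thus $\kappa_i>\tau$, and the choice of $\kappa_i$ gives
\begin{equation}\label{eq:kappa}
C_0K(b_i,w)>\kappa_i/2\ge\tau.
\end{equation}
Call the step \emph{slow} if $K(u_i,w)\ge K(b_i,w)/2$, and \emph{fast} otherwise. A slow step contributes at least $\eta\theta_iK(u_i,w)\ge\eta\tau/(4C_0)$ to \eqref{eq:energy}. By \eqref{eq:ratios}, the number of long or slow steps is therefore $O(N\epsilon/(\eta\tau))=O(J^2N)$.

Now consider $\ell$ consecutive fast steps. They belong to one round. Let $b$ and $b'$ be the predictions of the first and the last of them. Then
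\[
K(b,w)\ge2^{\ell-1}K(b',w),\qquad\|b-b'\|\le\ell r.
\]
By the integral in \eqref{eq:K}, $K(w+t(b'-w),w)\le K(b',w)$ for $t\in[0,1]$. Lemma~\ref{lem:cov}(i), (ii) and \eqref{eq:L} give
\[
\Sigma(w+t(b-w))\preceq e^{2\ell r}\,\Sigma(w+t(b'-w))\preceq e^{2\ell r}\big(2L+8K(b',w)\big)\Id.
\]
Using \eqref{eq:K} once more, we find $K(b,w)\le D^2e^{2\ell r}(L+4K(b',w))$. Divide by $K(b',w)$ and apply \eqref{eq:kappa}:
\[
2^{\ell-1}e^{-\ell/100}\le D^2(C_0L/\tau+4).
\]
By \eqref{eq:ratios}, $\ell=O(J)$. So the epoch has $O(J^3N)$ steps in total.

\subsection{Upper bound of the cost of a step}\label{sec:cost}

Consider step $i$ and let $U=\Sigma(w_{0,i})+\kappa_i\Id$. The choice of $\kappa_i$ and Lemma~\ref{lem:cov}(iii) give $d(\Sigma(b_i)+\kappa_i\Id,U)\le\sqrt{32/C_0}$. We have $2r+\sqrt{32/C_0}<1/30$. By Lemma~\ref{lem:cov}(i) and \eqref{eq:L}, Lemma~\ref{lem:miss} therefore applies with this $U$. In particular, the step has finitely many misses.

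Take two consecutive passes of \textsc{Correct} with the same $W$. Let the first produce $v^+$ and $p$, and let the second have displacement $s'$. Their optimality conditions over the common feasible set give
\[
\ip{\nabla\phi(v^+)-p}{s'}\ge0,\qquad\ip{\nabla\phi(v^+)+Ws'}{-s'}\ge0.
\]
Adding them yields $\|s'\|_W\le\|p\|_{W^{-1}}$. A pass that neither misses nor returns has $\|p\|_{W^{-1}}\le\frac12\|s\|_W$. Moreover, $\|s\|\le2r\le1$ and $W\preceq(\kappa_i+L)\Id$. So the last of $\ell$ consecutive passes of this kind satisfies
\[
\frac{\kappa_i\epsilon}{8\tau Di^2}<\|p\|\le2^{-\ell}(\kappa_i+L).
\]
Hence $2^\ell\le8(\tau+L)Di^2/\epsilon$. By \eqref{eq:ratios} and $i=O(J^3N)$, this means $\ell=O(J)$.

A step with $n$ misses thus ends after $O(J(n+1))$ evaluations, including those at $b_i$ and $w_{0,i}$. By induction on the steps, the epoch terminates.

\subsection{Upper bound of the number of misses}\label{sec:misses}

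The blocks form a binary tree. Its leaves are the rounds, and its root has anchor $\bar u$. Write $I'$ for the parent of $I$. Fix $\kappa\in\mathcal T$ and let $U_I=\Sigma(w_I)+\kappa\Id$. Let $X_I$ be the value of $W_\kappa$ when $I$ begins, and let $Y_I$ be its value just before the pull-back of $I$. Define
\[
\Gamma_I=d^2(X_I,U_I)-d^2(Y_I,U_I).
\]
By Section~\ref{sec:cost}, if $I$ is a leaf, then $100\,\Gamma_I$ is at least the number of misses of $W_\kappa$ during $I$.

Let $\vartheta=1-1/J$ and $X_I^+=X_I\#_\vartheta Y_I$. For a block other than the root, \eqref{eq:H1} and then \eqref{eq:H2} give
\begin{align*}
d^2(X_I,U_{I'})-d^2(X_I^+,U_{I'})
&\ge\vartheta\big[d^2(X_I,U_{I'})-d^2(Y_I,U_{I'})+J^{-1}d^2(X_I,Y_I)\big]\\
&\ge\vartheta\big[\Gamma_I-2d(X_I,Y_I)d(U_I,U_{I'})+J^{-1}d^2(X_I,Y_I)\big]\\
&\ge\vartheta\,\Gamma_I-J\,d^2(U_I,U_{I'}).
\end{align*}
This is the purpose of the pull-back: a change of target costs only a multiple of its square, however far the preconditioner is from the target.

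The left sides for the two children of $I'$ add up to $\Gamma_{I'}$. Apply the inequality on all levels, and use $\vartheta^{J-1}\ge1/e$. The total number $n_\kappa$ of misses of $W_\kappa$ then satisfies
\begin{equation}\label{eq:misses}
\frac{n_\kappa}{100e}\le\Gamma_{\mathrm{root}}+J\sum_{I\ne\mathrm{root}}d^2(U_I,U_{I'})
\le\frac M\kappa+\frac{32J}\kappa\sum_{I\ne\mathrm{root}}h^2(w_I,w_{I'}).
\end{equation}
The second inequality uses the hypothesis on $S$ and Lemma~\ref{lem:cov}(iii).

For a level-$j$ block put $A_I=2^{-j}\sum_{i\in I}\theta_iK(u_i,w_I)$. By \eqref{eq:energy}, $\sum_IA_I\le N\epsilon/(2\eta)=4J\epsilon$. For every $i\in I$,
\[
h^2(w_I,w_{I'})\le2K(u_i,w_I)+2K(u_i,w_{I'}).
\]
Average this with weights $2^{-j}\theta_i$ and sum over $I$. The first terms contribute at most $2\sum_IA_I$, and the second at most $4\sum_IA_I$. So the last sum in \eqref{eq:misses} is at most $24J\epsilon$, and $n_\kappa=O(J^2M/\kappa)$. Summing over $\kappa\in\mathcal T$ gives $O(J^2M/\tau)=O(J^3N)$ misses.

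\subsection{Combining the bounds}

The epoch has $O(J^3N)$ steps and $O(J^3N)$ misses. By Section~\ref{sec:cost}, it makes $O(J^4N)$ evaluations. This proves Proposition~\ref{prop:epoch}.

We now show by induction that $K(\us,\bar u_k)\le\epsilon_k$ and that all iterates lie in the convex hull of $\Z_0\cup\{0\}$. Points of this hull are nonnegative and have norm at most $B$, so its diameter is at most $\sqrt2B$. Since $f$ is $1$-Lipschitz, $K(\us,0)\le2B=\epsilon_0$. For the induction step, it suffices to check the hypotheses of Proposition~\ref{prop:epoch}.

\paragraph{Part (a)}
The change of coordinates preserves the policies and $K$. It also preserves $\|a\|\le1$, because $Q\succeq\Id$. Lemma~\ref{lem:cov}(iv) gives
\[
\|\us-\bar u_k\|_Q^2\le2B^2+14B^2K(\us,\bar u_k)/\epsilon_k\le16B^2.
\]
So the restricted multiplier set contains $\us$, and $D=8B$ is a valid diameter bound. In the new coordinates the covariance at the starting point equals $S$, and $S\preceq\epsilon_k\Id$. Thus the proposition applies with $M=\epsilon_k$.

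The value of $N$ is $O(B^{2/3})$ and does not depend on $k$. Each epoch therefore costs one covariance evaluation and at most $T_0=O(B^{2/3}\log^4B)$ policy evaluations. After $t$ evaluations the current epoch has index $k\ge t/T_0-1$, so
\[
K(\us,\hat u_t)\le4J\epsilon_k\le16JB\,2^{-t/T_0}.
\]
Since $J=O(\log B)$, this proves (a).

\paragraph{Part (b)}
Let $\mu_l$ be the eigenvalues of $\Sigma(\bar u_k)$. Their sum is at most one, and $\log(1+x)\le\sqrt x$ for $x\ge0$. Hence
\[
d^2(\kappa\Id,\Sigma(\bar u_k)+\kappa\Id)=\sum_l\log^2(1+\mu_l/\kappa)\le1/\kappa.
\]
The proposition applies with $S=0$ and $M=\max\{1,\epsilon_k\}$. In epoch $k$ we have $N_k=\Theta(B^{2/3}\max\{1,\epsilon_k^{-1/3}\})$, and the error of the last iterate is at most $4J_k\epsilon_k$.

This error is at most $\varepsilon$ whenever $\epsilon_k\le\varepsilon':=c'\varepsilon/\log(B/\varepsilon)$, where $c'$ is a small absolute constant. The epochs with $\epsilon_k\ge1$ cost $O(B^{2/3}\log^5B)$ in total. The costs of those with $\varepsilon'<\epsilon_k<1$ are bounded by a geometric series with sum $O((B^2/\varepsilon')^{1/3}\log^4(B/\varepsilon))$. This proves (b).

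\paragraph{Proof of \eqref{eq:conseq}}
Write $u=\hat u_t$. Pinsker's inequality gives $\|\nabla f(u)-\nabla f(\us)\|\le\sqrt{2\varepsilon}$. The first bound follows because $\pi^\star$ is feasible. For the second, use
\[
V(\pi^\star)-V(\pi_u)=\beta K(u,\us)+\sum_j\lambda_j^\star\big(\E_{\pi_u}[R_j]-\E_{\pi^\star}[R_j]\big).
\]
Here $K(u,\us)\le\ip{\nabla f(u)-\nabla f(\us)}{u-\us}\le2B\sqrt\varepsilon$, and the sum is at most $\beta B\sqrt{2\varepsilon}$ in absolute value. The third bound is Lemma~\ref{lem:cov}(iv). \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $k=T+1$, $n=2k$, $\Delta=\min\{1,B/(8n^{3/2})\}$ and $\delta=\tanh\Delta$. Let $\omega\in(0,1/B]$ be a small number fixed below. Let $v_1,\dots,v_n\in\R^{3k}$ be orthonormal, and put $v_{n+1}=0$.

\paragraph{The instance}
Take $\beta=G=1$, $R_0=0$, responses $y=\pm1$ and a uniform reference policy. There are $n$ chain prompts, each of probability $1/(2n)$, and $m$ auxiliary prompts, each of probability $1/(2m)$. On chain prompt $i$, the vector $(R_1,\dots,R_m)$ equals
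\[
(\gamma,-\gamma,0)\in\R^{3k}\times\R^{3k}\times\R^{m-6k},\qquad\gamma=\tfrac14\big(y(v_i-v_{i+1})-\tfrac\delta nv_1\big).
\]
On auxiliary prompt $l$, it equals $\omega y$ times the $l$-th coordinate vector. All these vectors have norm at most one.

Consider the policy under which $y$ has mean $\delta$ on chain prompts and equals $1$ on auxiliary prompts. Its chain contributions cancel, so every constraint has value $\omega/(2m)$. Thus Slater's condition holds.

The coordinate of $u$ that multiplies $R_0$ has no effect. Write the remaining coordinates as $\lambda=(\lambda^+,\lambda^-,\lambda')$, and put $s_i=\frac14\ip{v_i-v_{i+1}}{\lambda^+-\lambda^-}$. On chain prompt $i$ the policy is proportional to $e^{s_iy}$. Since $\sum_is_i=\frac14\ip{v_1}{\lambda^+-\lambda^-}$,
\begin{equation}\label{eq:hard}
f=\frac1{2n}\sum_{i=1}^n(\log\cosh s_i-\delta s_i)+\frac1{2m}\sum_{l=1}^m\log\cosh(\omega\lambda_l).
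\end{equation}

\paragraph{The optimal policy}
The first sum in \eqref{eq:hard} is minimal exactly when all $s_i$ equal $\Delta$. This holds at the point $\lambda^\circ\ge0$ with $\lambda'=0$ whose components $\lambda^\pm$ are the positive and negative parts of $4\Delta\sum_i(n+1-i)v_i$. We have $\|\lambda^\circ\|\le4\Delta n^{3/2}\le B/2$.

The function \eqref{eq:hard} is coercive, so it has a minimizer $\lambda^\star$ over $\lambda\ge0$. Comparison with $\lambda^\circ$ gives
\[
\sum_l\log\cosh(\omega\lambda_l^\star)\le\omega^2B^2/8\le1/8.
\]
Since $\log\cosh s\ge\min\{s^2,1\}/3$, we get $\|\lambda^\star\|^2\le3B^2/8$. Hence $\|\us\|^2=1+\|\lambda^\star\|^2\le B^2$.

The same comparison shows that, at $\lambda^\star$, each term $\log\cosh s_i-\delta s_i$ is within $n\omega^2B^2/(8m)$ of its minimum. By strict convexity we can fix $\omega$, independently of the vectors $v_i$, so that $s_i\ge\Delta/2$ at $\lambda^\star$ for all $i$.

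\paragraph{The adversary}
Treat the output of the method as query number $k$. When query $j\le k$ arrives, choose a unit vector $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ and to the vectors $\lambda^+-\lambda^-$ of queries $1,\dots,j$. Afterwards choose $v_{k+1},\dots,v_n$ in the same way, orthogonal to all $k$ queries. The dimension $3k=n+k$ makes this possible.

At query $j$ we then have $s_i=0$ for all $i\ge j$. Both $\log\cosh$ and its derivative vanish at zero, and the linear part of \eqref{eq:hard} involves only $v_1$. So $f$ and $\nabla f$ at query $j$ are determined by $v_1,\dots,v_j$, and the adversary's answers are consistent with the final instance.

The output policy is uniform on the chain prompts $i\ge k$, whose total probability is at least $1/4$. On each of them, Pinsker's inequality bounds the KL divergence from $\pi^\star$ below by $\frac12\tanh^2(\Delta/2)\ge\Delta^2/10$. Therefore
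\[
\KL(\pi^\star\|\pi_u)\ge\Delta^2/40\ge c\min\{1,B^2/T^3\}.
\]
This completes the proof. \qed

\end{document}
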